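\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\gauss}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}}
\newcommand{\Part}[2]{\par\medskip\noindent\textbf{\textit{Part #1:}} \textit{(#2)}\par\noindent}

\title{When is there a Small Representer Theorem?\\
Approximate Solutions and Weak Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
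In a Hilbert space the representer theorem places the solution of a regularised
interpolation problem with $m$ inputs in an $m$-dimensional subspace which does not
depend on the labels. We ask how large such a subspace must be in a Banach space, if
it only has to contain an interpolant whose norm is within a constant factor of the
minimum. We prove that dimension $O(m)$ suffices in a space and in each of its closed
subspaces if and only if the space is a weak Hilbert space. In $\ell^p$ with $p>2$ no
polynomial dimension suffices: one needs $m^{c\log m}$. In $\ell^p$ with $p<2$ one
needs $m^{q-1-o(1)}$, where $q$ is the conjugate exponent, so tensor kernels have the
optimal exponent whenever they exist. Finally there is a uniformly convex and uniformly
smooth space in which exponential dimension is necessary, matching the trivial upper
bound.

\section{Introduction}
Many learning methods select a function from a large space $\B$ by solving a
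regularised interpolation problem
\begin{equation}\label{eq:problem}
  \min\{\Omega(f) : f\in\B,\ L_i(f)=y_i\ \forall i\in\N_m\}.
\end{equation}
The \emph{inputs} $L_i$ are continuous linear functionals, the \emph{labels} $y_i$ are
real numbers and $\Omega$ is a regulariser. If $\B$ is a Hilbert space and $\Omega$ is
a nondecreasing function of the norm, the \emph{representer theorem} gives a solution
in the span of the representers of the inputs (Kimeldorf and Wahba~\cite{KW},
Sch\"olkopf, Herbrich and Smola~\cite{SHS}). Kernel methods rest on two features of
this span. It is small, and it is known before the labels are.

Argyriou, Micchelli and Pontil~\cite{AMP} and Dinuzzo and Sch\"olkopf~\cite{DS} asked
which regularisers on a Hilbert space have this property. Motivated by learning in
reproducing kernel Banach spaces (Zhang, Xu and Zhang~\cite{ZXZ}), Schlegel answered
the corresponding question in uniformly convex and uniformly smooth spaces~\cite{S1},
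and went on to treat reflexive~\cite{S2} and non-reflexive spaces~\cite{S3}. In those
theorems it is the \emph{dual element} of the solution which lies in, or in~\cite{S3}
near, the span of the inputs. As the duality map is nonlinear, this does not provide a
small subspace containing the solutions. Schlegel also showed in~\cite{S1} that the
solution obtained in this way is the minimal norm interpolant, whatever the admissible
regulariser. Whether the dimension reduction survives is therefore a question about
the space.

In this paper we study that question in a form which is stable under equivalent
renorming. Let $N_\B(m,K)$ be the least dimension of a subspace which, for given
inputs, contains for all labels an interpolant of at most $K$ times the minimal norm,
in the worst case over $m$ inputs. The subspace may depend on the inputs in any way. In
a Hilbert space dimension $m$ is enough. The tensor kernels of Salzo and
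Suykens~\cite{SS} and Salzo, Suykens and Rosasco~\cite{SSR} give $m^{q-1}$ in $\ell^p$
when the conjugate exponent $q$ is an even integer. A net argument gives $C^m$ in every
space. A different line of work asks when one prescribed subspace, the span of the
kernel sections, contains a solution; see Wang, Song and Zhang~\cite{WSZ}.

Our first result is a characterisation. \emph{A Banach space and all its closed
subspaces have representer theorems of linear size if and only if it is a weak Hilbert
space} in the sense of Pisier~\cite{P88}. The other results measure the failure in
concrete spaces. They give the lower bounds in the following table, for every fixed
$K>1$ and large $m$.

\begin{center}
\begin{tabular}{lll}
Space & Lower bound & Upper bound\\ \hline
$\ell^p$, $1<p<2$, $q$ an even integer & $m^{q-1-\varepsilon}$ & $m^{q-1}$\\
$\ell^p$, $1<p<2$, other $q$ & $m^{q-1-\varepsilon}$ & $\exp(C\sqrt m\log m)$\\
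$\ell^p$, $2<p<\infty$ & $m^{c\log m}$ & $\exp(Cm^{1/q}\log m)$\\
some subspace of $\ell^p$, $1<p<2$ & $m^{c\log m}$ & $C^m$\\
some uniformly convex, uniformly smooth space & $e^{cm}$ & $C^m$
\end{tabular}
\end{center}

The closest earlier work concerns the \emph{uniform approximation property} of
Pe\l czy\'nski and Rosenthal~\cite{PR}, which asks for a bounded operator of small rank
fixing a given $m$-dimensional subspace. Johnson and Pisier~\cite{JP} proved that rank
$O(m)$ characterises weak Hilbert spaces, and Bourgain~\cite{Bou} proved that
polynomial rank is impossible in $L^p$ for every $p\ne2$. Such an operator on the dual
of a reflexive space yields a subspace of the kind we want, and the sufficiency in our
characterisation comes from~\cite{JP} in this way. Lower bounds do not transfer,
because our interpolant may depend nonlinearly on the labels. For instance $\ell^{4/3}$
has a representer theorem of size $m^3$, despite Bourgain's theorem. Our results show
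that its dual $\ell^4$ has none of polynomial size.

In section~\ref{sec:background} we define representer spaces and collect the Banach
space theory we need. In section~\ref{sec:linear} we state the characterisation, prove
two lemmas and deduce it from them. Section~\ref{sec:lp} treats $\ell^p$ and draws
consequences for arbitrary spaces. Section~\ref{sec:exp} gives the exponential example
and lists what remains open.

\subsection{Notation}
Banach spaces are real unless stated otherwise, $\N_m=\{1,\dots,m\}$, and $1/p+1/q=1$.
We write $\ell^p_n$ for $\R^n$ with the $p$-norm, $|\cdot|$ for the Euclidean norm and
$e_i$ for the unit vectors. Two spaces are $\lambda$-isomorphic if there is an
isomorphism $T$ between them with $\norm{T}\norm{T^{-1}}\le\lambda$. Subspaces of
finite codimension are closed.

The group $G=\F_2^d$ carries its uniform probability measure. Its characters
$\chi_\gamma$ take the values $\pm1$. For $F\colon G\to\R$ we put
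$\hat F(\gamma)=\ip{F}{\chi_\gamma}$ and $F_z(x)=F(x+z)$. The \emph{spectrum} of $F$ is
the support of $\hat F$.

\section{Representer spaces and weak Hilbert spaces}\label{sec:background}

\begin{definition}[Representer space]
Let $L_1,\dots,L_m\in\B^*$ and $K\ge1$. A finite dimensional subspace $V\subset\B$ is a
\emph{$K$-representer space} for these inputs if, whenever the constraints
in~\eqref{eq:problem} can be satisfied, they are satisfied by some $f\in V$ with
\[
  \norm{f}\le K\inf\{\norm{g}: g\in\B,\ L_i(g)=y_i\ \forall i\in\N_m\}.
\]
We write $N_\B(m,K)$ for the least $N\le\infty$ such that any $m$ inputs have a
$K$-representer space of dimension at most $N$.
\end{definition}

Every $g\in\B$ can then be replaced by an $f\in V$ which makes the same predictions on
the inputs and has $\norm f\le K\norm g$. So $V$ also serves for Tikhonov
regularisation with an arbitrary error function.

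The next two propositions are standard. Their proofs are in the appendix.

\begin{proposition}\label{prop:basic}\leavevmode
\begin{enumerate}
\item[(i)] A finite dimensional $V$ is a $K$-representer space if and only if for every
$u\in\operatorname{span}\{L_i\}$ there is $f\in V$ with $\norm f\le1$ and
$u(f)\ge\norm u/K$.
\item[(ii)] $N_\B(m,K)\le(5K/(K-1))^m$ for $K>1$.
\item[(iii)] If $Z$ is finite dimensional and $Z^*$ is $\lambda$-isomorphic to a
subspace of $\B^*$, then $N_\B(m,K)\ge N_Z(m,\lambda K)$. This applies in particular if
$Z$ is the range of a projection on $\B$ of norm at most $\lambda$.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{prop:glue}
Let $\B$ be infinite dimensional.
\begin{enumerate}
\item[(i)] If $U\subset\B$ is finite dimensional, then $U\oplus_\infty\ell^2_n$ is
$9$-isomorphic to a subspace of $\B$ for every $n$.
\item[(ii)] Let $\mathcal C_1,\mathcal C_2,\dots$ be classes of finite dimensional
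spaces. Suppose every subspace of $\B$ of finite codimension contains a member of each
class. Then $\B$ has a closed subspace $X$ such that a member of each class is the
range of a projection on $X$ of norm at most $4$.
\end{enumerate}
\end{proposition}

We will repeatedly bound dimensions from below as follows.

\begin{proposition}\label{prop:count}
Let $W\subset\R^n$ be a subspace, $I\subset\N_n$ and $\eta>0$. If for every $i\in I$
there is $c\in W$ with $|c|\le1$ and $c_i\ge\eta$, then $\dim W\ge\eta^2|I|$.
\end{proposition}

Indeed the orthogonal projection $Q$ onto $W$ has $|Qe_i|\ge\eta$ for $i\in I$, and
$\dim W=\sum_i|Qe_i|^2$.

\begin{definition}[Weak Hilbert space]
A Banach space $X$ is a \emph{weak Hilbert space} if there are $\delta,C>0$ such that
every finite dimensional $U\subset X$ has a subspace of dimension at least
$\delta\dim U$ which is $C$-isomorphic to a Hilbert space and is the range of a
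projection on $X$ of norm at most $C$.
\end{definition}

A space with a weak Hilbert subspace of finite codimension is clearly weak Hilbert. The
$2$-convexified Tsirelson space is a weak Hilbert space which is not isomorphic to a
Hilbert space.

For an operator $v\colon\ell^2_n\to X$ and a standard Gaussian vector $g$ put
\[
  \ell(v)=(\E\norm{vg}^2)^{1/2},\qquad
  a_k(v)=\min\{\norm{v|_H}:\operatorname{codim}H<k\}.
\]
We have $\norm v\le\ell(v)$, and restricting $v$ to a subspace does not increase
$\ell(v)$. The \emph{weak cotype $2$ constant} $w(X)$ is the supremum of
$\sqrt k\,a_k(v)$ over all $n$, $k$ and $v$ with $\ell(v)=1$.

\begin{theorem}[{\cite{P88}, \cite[Chapters 2 and 10--14]{P89}}]\label{thm:pisier}
A Banach space $X$ is weak Hilbert if and only if $w(X)<\infty$, $w(X^*)<\infty$ and
$X$ does not contain the spaces $\ell^1_n$ uniformly. Weak Hilbert spaces are
reflexive, and their closed subspaces and duals are weak Hilbert.
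\end{theorem}

\begin{theorem}[Johnson and Pisier~\cite{JP}]\label{thm:JP}
If $X$ is weak Hilbert, there are $K,C$ such that for every finite dimensional
$U\subset X$ some operator $T$ on $X$ is the identity on $U$ and has $\norm T\le K$ and
rank at most $C\dim U$.
\end{theorem}

\section{Existence of representer theorems of linear size}\label{sec:linear}
If $m$ independent inputs have a $K$-representer space of dimension exactly $m$, then by
Proposition~\ref{prop:basic}(i) their span is the range of a projection on $\B^*$ of
norm at most $K$. By the theorem of Lindenstrauss and Tzafriri~\cite{LT}, this happens
for all inputs with a fixed $K$ only if $\B$ is isomorphic to a Hilbert space. A
representer space of dimension $Cm$ gives no such projection, and the answer changes.

\begin{definition}[Linear size]
We say $\B$ has a \emph{representer theorem of linear size} if there are $K,C$ such
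that $N_\B(m,K)\le Cm$ for all $m$.
\end{definition}

\begin{theorem}\label{thm:linear}
Every closed subspace of a Banach space $\B$ has a representer theorem of linear size
if and only if $\B$ is a weak Hilbert space.
\end{theorem}

The constants $K$ and $C$ are allowed to depend on the subspace. In terms of learning,
passing to a closed subspace means imposing linear side conditions on the hypotheses.

The first lemma finds, in a space with large $w(X)$, many long vectors which all lie
close to a subspace of much smaller dimension.

\begin{lemma}\label{lem:long}
For $\varepsilon\in(0,1)$ and $D\ge1$ there is $w_0$ with the following property. If
$w(X)>w_0$, there are $n$ and $u\colon\ell^2_n\to X$ such that $d=\norm u$ satisfies
\[
  D\le d\le\sqrt n,\qquad \norm{ue_i}\ge(1-\varepsilon)d\quad\forall i\in\N_n.
\]
Moreover, for every $m$ there is an $m\times n$ matrix $\Gamma$ such that
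$R=\Gamma^T\Gamma-\mathrm{Id}$ satisfies $\norm{uRe_i}\le4\sqrt{n/m}$ for at least
$n/2$ indices $i$.
\end{lemma}

\begin{proof}
\Part{1}{Choice of $u$}
Let $s=\lceil1/\varepsilon\rceil$ and $w_0=2D\sqrt s$. Take $v$ with $\ell(v)=1$ and
$M=\max_k\sqrt k\,a_k>w_0$, where $a_k=a_k(v)$, and let $k$ attain the maximum. Since
$a_k\le1$ we have $k\ge4s$, so $n=\lfloor k/2s\rfloor\ge k/4s$. As $k-sn\ge k/2$,
maximality gives $a_{k-sn}\le\sqrt2\,a_k$. Hence one of the indices
$j=k-sn,\dots,k-2n,k-n$ satisfies
\[
  a_{j+n}\ge2^{-1/2s}a_j\ge(1-\varepsilon)a_j .
\]
Choose $H$ of codimension less than $j$ with $\norm{v|_H}=a_j$. We can successively
choose orthonormal vectors $h_1,\dots,h_n\in H$ with $\norm{vh_i}\ge a_{j+n}$, since
each is taken from a subspace of codimension less than $j+n$. Define
$ue_i=\sqrt n\,vh_i$. Then $d\le\sqrt n\,a_j$, which gives
$\norm{ue_i}\ge(1-\varepsilon)d$. Also $d\le\ell(u)\le\sqrt n$ and
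$d\ge\sqrt n\,a_k\ge M/2\sqrt s\ge D$.

\Part{2}{Choice of $\Gamma$}
Let $\Gamma_{li}=\sigma_{li}/\sqrt m$ with independent random signs $\sigma_{li}$. Then
\[
  uRe_i=\frac1m\sum_{l=1}^m\sum_{h\ne i}\sigma_{li}\sigma_{lh}\,ue_h .
\]
For fixed $i$ the products $\sigma_{li}\sigma_{lh}$ are independent signs. Comparing
them with Gaussians by Jensen's inequality gives
$\E\norm{uRe_i}\le\sqrt{\pi/2}\,\ell(u)/\sqrt m\le2\sqrt{n/m}$. Fix $\Gamma$ for which
the average of $\norm{uRe_i}$ over $i$ is at most $2\sqrt{n/m}$, and apply Markov's
inequality.
\end{proof}

The second lemma turns these vectors into hard interpolation problems. Its first half
is close in spirit to the arguments with random proportional subspaces used for the
uniform approximation property, see~\cite{JP}. In the second half we construct a
subspace in which a cheap interpolant of the $i$-th label vector is forced to use the
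$i$-th coordinate.

\begin{lemma}\label{lem:hard}
For $K,C\ge1$ there is $w_1$ such that the following hold.
\begin{enumerate}
\item[(i)] If $w(X^*)>w_1$, then $N_X(m,K)>Cm$ for some $m$.
\item[(ii)] If $X$ is infinite dimensional and $w(X)>w_1$, then $N_Z(m,K)>Cm$ for some
$m$ and some finite dimensional $Z\subset X$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:long} with $\varepsilon=1/(128K^2)$ and $D=144K^2\sqrt C$, to
$X^*$ in case (i) and to $X$ in case (ii). Put $m=\lceil n/(20CK^2)\rceil$ and
$t=4\sqrt{n/m}$. Since $n\ge D^2$ and $t\le18K\sqrt C$,
\[
  Cm\le\frac{n}{10K^2},\qquad t\le\frac d{8K}.
\]
Let $I$ be the set of $i$ with $\norm{uRe_i}\le t$, so that $|I|\ge n/2$. In both cases
we find $m$ inputs whose $K$-representer spaces have dimension at least $n/(8K^2)$.

\Part{1}{$u$ maps into $X^*$}
Take $m$ inputs spanning the range of $u\Gamma^T$, and let $V$ be a $K$-representer
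space. For $i\in I$ the functional $ue_i+uRe_i$ lies in this range and has norm at
least $(1-\varepsilon)d-t$. Proposition~\ref{prop:basic}(i) gives $f\in V$ with
$\norm f\le1$ and
\[
  (ue_i)(f)\ge\frac{(1-\varepsilon)d-t}{K}-t\ge\frac d{2K}.
\]
So $u^*f/d\in u^*V$ has Euclidean norm at most $1$ and $i$-th coordinate at least
$1/2K$. By Proposition~\ref{prop:count}, $\dim V\ge\dim u^*V\ge n/(8K^2)$.

\Part{2}{$u$ maps into $X$}
Let $Z$ be $\R^n$ with the norm
\[
  \norm c_Z=\max\{\norm{uRc},\ t|c|\},
\]
take the rows of $\Gamma$ as inputs, and let $V$ be a $K$-representer space. For
$i\in I$ we have $\norm{e_i}_Z=t$, so there is $c\in V$ with $\Gamma c=\Gamma e_i$ and
$\norm c_Z\le Kt$. In particular $|c|\le K$. The constraint gives $R(e_i-c)=c-e_i$, and
therefore
\[
  \norm{u(c-e_i)}\le t+Kt\le d/4 .
\]
Let $\varphi\in X^*$ be a unit functional with $\varphi(ue_i)=\norm{ue_i}$ and put
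$x=u^*\varphi/d$. Then $|x|\le1$ and $x_i\ge1-\varepsilon$, so
$|x-e_i|\le\sqrt{2\varepsilon}=1/8K$. It follows that
\[
  c_i\ge\ip xc-\tfrac18\ge(1-\varepsilon)-\tfrac14-\tfrac18\ge\tfrac12 .
\]
Proposition~\ref{prop:count} again gives $\dim V\ge n/(8K^2)$.

By Proposition~\ref{prop:glue}(i), $Z$ is $9$-isomorphic to a subspace of $X$. Running
this part with $9K$ in place of $K$ thus proves (ii).
\end{proof}

We can now prove the characterisation.

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
\Part{1}{Weak Hilbert $\Rightarrow$ linear size}
Let $X\subset\B$ be closed. Then $X$ is reflexive and $X^*$ is weak Hilbert. Apply
Theorem~\ref{thm:JP} to the span of the inputs in $X^*$. For every $f\in X$ we have
$L_i(T^*f)=L_i(f)$ and $\norm{T^*f}\le K\norm f$. Minimal norm interpolants exist by
reflexivity, so $T^*X$ is a $K$-representer space of dimension at most $Cm$.

\Part{2}{Linear size $\Rightarrow$ weak Hilbert}
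Suppose $\B$ is not weak Hilbert, so that it is infinite dimensional. Let
$\mathcal C_j$ be the class of finite dimensional $Z$ with $N_Z(m,j)>jm$ for some $m$.
We claim that every $Y\subset\B$ of finite codimension contains a member of each
$\mathcal C_j$. As $Y$ is not weak Hilbert, Theorem~\ref{thm:pisier} leaves three
cases.

If $w(Y)=\infty$, the claim is Lemma~\ref{lem:hard}(ii).

If $w(Y^*)=\infty$, take $v\colon\ell^2_n\to Y^*$ with $\ell(v)=1$ and
$\sqrt k\,a_k(v)$ as large as we like. Choose a finite dimensional $Z\subset Y$ with
$\norm{\varphi|_Z}\ge\norm\varphi/2$ for all $\varphi$ in the range of $v$. Then
$w(Z^*)\ge\sqrt k\,a_k(v)/2$, and Lemma~\ref{lem:hard}(i) applies to $Z$.

If $Y$ contains the spaces $\ell^1_n$ uniformly, Lemma~\ref{lem:hard}(i) applies to
these copies, because $w(\ell^\infty_n)\to\infty$. To see this, note that the identity
$v\colon\ell^2_n\to\ell^\infty_n$ has $\ell(v)=O(\sqrt{\log n})$. It also has
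$a_{\lceil n/2\rceil}(v)\ge1/\sqrt2$, since an orthogonal projection of rank at least
$n/2$ has a diagonal entry at least $1/2$.

This proves the claim. Let $X$ be the subspace given by
Proposition~\ref{prop:glue}(ii). By Proposition~\ref{prop:basic}(iii), for every $K$
and every $j\ge4K$ there is $m$ with $N_X(m,K)>jm$. So $X$ has no representer theorem
of linear size.
\end{proof}

\section{Representer theorems of polynomial size}\label{sec:lp}
A representer space of polynomial dimension would still be useful, so we now look at
the rate of growth. The basic case is $\ell^p$, where the two sides of $p=2$ behave
very differently.

\begin{theorem}\label{thm:lp}\leavevmode
\begin{enumerate}
\item[(i)] Let $2<p<\infty$ and $X=\ell^p$. There is $c=c(p)>0$ such that
\begin{equation}\label{eq:quasi}
  N_X(m,K)\ge\exp\Big(c\,\frac{(\log m)^2}{\log 2K}\Big)
  \qquad\text{whenever } 2\le 2K\le m^c .
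\end{equation}
\item[(ii)] Let $1<p<2$. For every $K$ and $s<q-1$ there is $c>0$ such that
$N_{\ell^p}(m,K)\ge cm^s$ for all $m$. If $q$ is an even integer, then
$N_{\ell^p}(m,K)=m^{q-1+o(1)}$ for every $K\ge1$.
\item[(iii)] Let $1<p<2$. Then \eqref{eq:quasi} holds for some closed subspace $X$ of
$\ell^p$.
\end{enumerate}
\end{theorem}

Note that \eqref{eq:quasi} excludes polynomial size even when the factor $K$ is allowed
to grow like $m^{o(1)}$.

The proof uses functions whose Fourier coefficients are all tiny, but which are close
in $L^q$ to a function with small spectrum. The first lemma explains why these are an
obstruction, and the next two construct them.

\begin{lemma}\label{lem:fourier}
Let $1\le q<\infty$ and let $A$ and $F\ne0$ be functions on $G=\F_2^d$ with
$\norm{A-F}_q\le\norm F_q/4K$. Suppose the spectrum of $A$ has at most $m$ elements,
and $\norm g_q\le\kappa\norm g_2$ for every $g$ whose spectrum is contained in that of
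$F$. Then
\[
  N_{L^p(G)}(m,K)\ge\Big(\frac{\norm F_q}{2K\kappa\max|\hat F|}\Big)^2 .
\]
\end{lemma}

\begin{proof}
We may assume $\norm F_q=1$. Take the characters in the spectrum of $A$ as inputs and
let $V$ be a $K$-representer space. Each translate $A_z$ lies in the span of the
inputs. So there is $f\in V$ with $\norm f_p\le1$ and
\[
  \ip{F_z}f\ge\frac{\norm A_q}K-\frac1{4K}\ge\frac1{2K}.
\]
Let $\Pi$ be the orthogonal projection onto the span of the spectrum of $F$. By duality
$\norm{\Pi f}_2\le\kappa$, and $\ip{F_z}{\Pi f}=\ip{F_z}f$. If $(g_j)$ is an
orthonormal basis of $\Pi V$, we obtain $\sum_j\ip{F_z}{g_j}^2\ge(2K\kappa)^{-2}$ for
every $z$. On the other hand, by Parseval's identity,
\[
  \E_z\ip{F_z}{g_j}^2=\sum_\gamma\hat F(\gamma)^2\hat g_j(\gamma)^2\le\max|\hat F|^2 .
\]
Summing over $j$ gives the claim.
\end{proof}

In the next lemma $G$ is the additive group of $n\times n$ matrices over $\F_2$, with
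$\chi_\gamma(x)=(-1)^{\operatorname{tr}\gamma x}$. The invertible matrices have measure
$\prod_{i=1}^n(1-2^{-i})>1/4$. The function $F$ below is a classical eigenfunction of
Delsarte's scheme of bilinear forms~\cite{Del}. What matters to us is that for $r<2$
its expansion converges in $L^r$ uniformly in $n$.

\begin{lemma}\label{lem:matrix}
Let $1\le r<2$. There is $C_r$ such that for all $n$ and $K\ge1$ there are functions
$F$ and $A$ on $G$ with the following properties.
\begin{enumerate}
\item[(i)] $F(x)=1$ for invertible $x$.
\item[(ii)] $\hat F(\gamma)=(-1)^n2^{-n(n-1)/2}$ for invertible $\gamma$, and
$\hat F(\gamma)=0$ otherwise.
\item[(iii)] $\norm{F-A}_r\le1/16K$, and the spectrum of $A$ has at most
$2^{C_rn\sqrt{\log2K}}$ elements.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\gauss ki\le4\cdot2^{i(k-i)}$ be the number of $i$-dimensional subspaces of
$\F_2^k$. Let $S_i(x)$ be the number of $i$-dimensional subspaces of $\ker x$, and put
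\[
  F=\sum_{i=0}^n(-1)^i2^{i(i+1)/2}S_i .
\]
Property (i) is clear.

\Part{1}{The spectrum}
For an $i$-dimensional subspace $W$, the indicator of $\{x: W\subset\ker x\}$ equals
$2^{-ni}\sum\chi_\gamma$, summed over all $\gamma$ with image in $W$. Let $\gamma$ have
rank $\rho$. Then $\hat S_i(\gamma)=0$ for $i<\rho$, and
$\hat S_{\rho+l}(\gamma)=2^{-n(\rho+l)}\gauss{n-\rho}l$. The Gaussian binomial theorem
$\sum_l2^{l(l-1)/2}\gauss klz^l=\prod_{l=0}^{k-1}(1+2^lz)$ now gives
\begin{align*}
  \hat F(\gamma)
  &=(-1)^\rho2^{\rho(\rho+1)/2-n\rho}
    \sum_{l=0}^{n-\rho}2^{l(l-1)/2}\gauss{n-\rho}l(-2^{\rho+1-n})^l\\
  &=(-1)^\rho2^{\rho(\rho+1)/2-n\rho}\prod_{l=0}^{n-\rho-1}(1-2^{l+\rho+1-n}).
\end{align*}
For $\rho<n$ the last factor vanishes, and for $\rho=n$ the product is empty. This
proves (ii).

\Part{2}{Truncation}
The set where $\dim\ker x=k$ has measure at most $\gauss nk2^{-nk}\le4\cdot2^{-k^2}$,
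and $S_i=\gauss ki$ on it. Writing $k=i+l$ and using $r<2$,
\[
  \norm{S_i}_r\le16\sum_{l\ge0}2^{il-(i+l)^2/r}
  \le16\cdot2^{-i^2/r}\sum_{l\ge0}2^{-l^2/2}\le48\cdot2^{-i^2/r}.
\]
Let $A$ be the sum of the terms of $F$ with $i\le j$. Then
\[
  \norm{F-A}_r\le48\sum_{i>j}2^{i/2-(1/r-1/2)i^2},
\]
which is at most $1/16K$ for some $j=O_r(\sqrt{\log2K})$. The spectrum of $A$ consists
of matrices of rank at most $j$, and there are at most $2^{2nj}$ of those.
\end{proof}

For $q>2$ we use polynomials in one variable. The idea, familiar from the work of
Mhaskar and Saff~\cite{MS}, is that the Gaussian $L^r$ norm of a polynomial of degree
$j$ lives on $|t|\le\sqrt{2rj}$. To reach as far in $L^p$ as degree $j$ does in $L^q$
one needs degree $jq/p=(q-1)j$. We write $\mathrm{He}_k$ for the monic orthogonal
polynomials of the standard Gaussian measure $\mu$.

\begin{lemma}\label{lem:hermite}
Let $2<q<\infty$, $0<s<q-1$ and $\delta>0$. There are a polynomial $A$ of some degree
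$a\ge1$ and a finite linear combination $F$ of the $\mathrm{He}_k$ with $k>sa$ such
that $\norm{A-F}_{L^q(\mu)}<\delta\norm F_{L^q(\mu)}$.
\end{lemma}

\begin{proof}
\Part{1}{Hermite functions}
In this part norms refer to Lebesgue measure. Let $\psi_k$ be the orthonormal Hermite
functions. Then $H_n=\operatorname{span}\{\psi_0,\dots,\psi_n\}$ consists of the
polynomials of degree at most $n$ multiplied by $e^{-x^2/2}$. Recall that
\[
  x\psi_k=\sqrt{k/2}\,\psi_{k-1}+\sqrt{(k+1)/2}\,\psi_{k+1},
\]
and that $\psi_k'$ is given by the same formula with the second sign reversed. For
$g\in H_n$ we therefore have $\norm{g'}_2\le\sqrt{2(n+1)}\norm g_2$ and
\begin{equation}\label{eq:up}
  \norm{x^lg}_2\le(2(n+l))^{l/2}\norm g_2 .
\end{equation}
For $l\le j$, expanding $\ip{x^{2l}\psi_j}{\psi_j}$ by the recurrence gives
$\binom{2l}l$ terms, each at least $((j-l)/2)^l$. Hence
\begin{equation}\label{eq:down}
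  \norm{x^l\psi_j}_2^2\ge\frac{(2(j-l))^l}{2l+1}.
\end{equation}
From $\norm g_\infty^2\le2\norm g_2\norm{g'}_2$ and
$\norm g_1^2\le\pi(\norm g_2^2+\norm{xg}_2^2)$ we get
$\norm g_r\le C\sqrt{n+1}\norm g_2$ on $H_n$ for all $r\in[1,\infty]$. By H\"older's
inequality also $\norm g_2\le C\sqrt{n+1}\norm g_r$.

\Part{2}{Choice of $A$ and $F$}
From now on norms and pairings refer to $\mu$. If $f$ is a polynomial of degree at most
$n$, then $f(\sqrt r\,x)e^{-x^2/2}$ lies in $H_n$. Its Lebesgue $L^r$ norm equals
$\norm f_r$ up to a factor depending only on $r$.

For large $j$ put $l=\lfloor\sqrt j\rfloor$, $a=j+l$ and $D=\lfloor sa\rfloor$. Define
$A_0$ by $A_0(\sqrt q\,x)e^{-x^2/2}=\psi_j(x)$ and let $A(t)=t^lA_0(t)$. By
\eqref{eq:up}, \eqref{eq:down} and the comparison of norms, for $\deg f\le D$,
\[
  \norm{t^lf}_p\le j^{O(1)}(2p(D+l))^{l/2}\norm f_p,\qquad
  \norm A_q\ge j^{-O(1)}(2q(j-l))^{l/2}\norm{A_0}_q .
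\]
Since $\ip Af=\ip{A_0}{t^lf}$, H\"older's inequality gives
\[
  |\ip Af|\le\eta_j\norm A_q\norm f_p,\qquad
  \eta_j=j^{O(1)}\Big(\frac{p(D+l)}{q(j-l)}\Big)^{l/2}.
\]
The fraction tends to $ps/q<1$, so $\eta_j\to0$.

By the Hahn--Banach theorem, $A$ is within $\eta_j\norm A_q$ of the annihilator in
$L^q(\mu)$ of the polynomials of degree at most $D$. Polynomials are dense in
$L^q(\mu)$, and the orthogonal projection onto those of degree at most $D$ is bounded
on $L^q(\mu)$. So the span of the $\mathrm{He}_k$ with $k>D$ is dense in that
annihilator. Taking $j$ large gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lp}]
Each $L^p(G)$ is isometric to the range of a norm one projection on $\ell^p$, so lower
bounds for $L^p(G)$ pass to $\ell^p$.

\Part{1}{$p>2$}
Take $F$ and $A$ from Lemma~\ref{lem:matrix} with $r=q$ and
\[
  n=\Big\lfloor\frac{\log_2m}{C_q\sqrt{\log2K}}\Big\rfloor .
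\]
Then $\norm F_q\ge1/4$, and Lemma~\ref{lem:fourier} applies with $\kappa=1$. It gives
\[
  N_{L^p(G)}(m,K)\ge\frac{2^{n(n-1)}}{64K^2}.
\]
If $2K\le m^c$ with $c$ small enough, then $n\ge2$ and $64K^2\le2^{n(n-1)/2}$. This
proves \eqref{eq:quasi}.

\Part{2}{$p<2$}
We may assume $s>0$. Take $A$, $a$ and $F=\sum_{sa<k\le b}\beta_k\mathrm{He}_k$ from
Lemma~\ref{lem:hermite} with $\delta=1/4K$. On $G=\F_2^n$, with characters $\chi_S$
indexed by the sets $S\subset\N_n$, put
\[
  P_k=k!\,n^{-k/2}\sum_{|S|=k}\chi_S,\qquad
  A^{(n)}=A(P_1),\qquad F^{(n)}=\sum_k\beta_kP_k .
\]
Multiplying out shows that $P_{k+1}=P_1P_k-k(1-\frac{k-1}n)P_{k-1}$. So $P_k$ is a
polynomial in $P_1$ whose coefficients tend to those of $\mathrm{He}_k$ as
$n\to\infty$. The variables $P_1$ are uniformly subgaussian and converge in law to
$\mu$. Hence $\norm{F^{(n)}}_q$ and $\norm{A^{(n)}-F^{(n)}}_q$ converge to their
Gaussian counterparts.

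The spectrum of $A^{(n)}$ has at most $(n+1)^a$ elements, and the Fourier coefficients
of $F^{(n)}$ are $O(n^{-sa/2})$. Bonami's inequality~\cite{Bon} says that
$\norm g_q\le(q-1)^{b/2}\norm g_2$ for $g$ in the span of the $\chi_S$ with $|S|\le b$.
For large $n$, Lemma~\ref{lem:fourier} therefore gives
$N_{\ell^p}((n+1)^a,K)\ge cn^{sa}$ with $c>0$ independent of $n$. The lower bound in
(ii) follows because $N$ is nondecreasing in $m$.

If $q$ is an even integer, every $u\in\ell^q$ attains its norm at a multiple of the
coordinatewise power $u^{q-1}$. So the products of $q-1$ inputs span a $1$-representer
space, of dimension at most $m^{q-1}$. This is the tensor kernel representation
of~\cite{SS}.

\Part{3}{Subspaces of $\ell^p$ for $p<2$}
Take $F$ and $A$ from Lemma~\ref{lem:matrix} with $r=p$. Let $Z_{n,K}$ be $\R^G$ with
the norm
\[
  \norm c=\max\Big\{16K\Big\lVert\sum_{x\in G}c_x(F_x-A_x)\Big\rVert_p,\ |c|\Big\}.
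\]
Take as inputs the functionals $c\mapsto\sum_xc_x\chi_\gamma(x)$ with $\gamma$ in the
spectrum of $A$, and let $V$ be a $K$-representer space. Each unit vector $e_z$ has
norm $1$. So there is $c\in V$ with the same labels as $e_z$ and $\norm c\le K$. Having
the same labels means that $\sum_xc_xA_x=A_z$, and hence
\[
  \Big\lVert\sum_xc_xF_x-F_z\Big\rVert_p\le\frac{K+1}{16K}\le\frac18 .
\]
Let $J$ be the indicator of the invertible matrices and define the matrix
$M_{zx}=\ip{F_x}{J_z}$. Since $\ip FJ=\E J>1/4$, pairing with $J_z$ gives
$(Mc)_z\ge1/8$.

The characters are eigenvectors of $M$, with eigenvalues
$|G|\hat F(\gamma)\hat J(\gamma)$. These vanish for singular $\gamma$. For invertible
$\gamma$ they are all equal, because $J$ is invariant under multiplication by
invertible matrices. Their sum is $|G|\,\E J$, the number of invertible matrices. So
$M$ is an orthogonal projection and $|Mc|\le K$. Proposition~\ref{prop:count} applied
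to $MV$ gives $\dim V\ge2^{n^2}/(64K^2)$.

By Proposition~\ref{prop:glue}(i), $Z_{n,K}$ is $9$-isomorphic to a subspace of
$\ell^p$. Let $X$ be the $\ell^p$-sum of these subspaces over all $n,K\in\N$. It is
isometric to a closed subspace of $\ell^p$. To bound $N_X(m,K)$ use the summand with
second index $\lceil9K\rceil$, and choose $n$ as in Part~1.
\end{proof}

The theorem restricts the geometry of any space with a representer theorem of
polynomial size.

\begin{corollary}\label{cor:general}
Let $\B$ be an infinite dimensional Banach space.
\begin{enumerate}
\item[(i)] If $N_\B(m,K)=O(m^s)$ for some $K$, then $\B^*$ has type $2-\varepsilon$ and
cotype $s+1+\varepsilon$ for every $\varepsilon\in(0,1)$.
\item[(ii)] If for every closed subspace $X$ there is $K$ such that $N_X(m,K)$ is
polynomially bounded, then $\B$ has type $2-\varepsilon$ and cotype $2+\varepsilon$ for
every $\varepsilon\in(0,1)$.
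\end{enumerate}
\end{corollary}

\begin{proof}
By the theorem of Maurey and Pisier~\cite{MP}, an infinite dimensional space contains
$2$-isomorphic copies of all $\ell^r_n$, both when $r$ is the supremum of its types and
when $r$ is the infimum of its cotypes. If the latter is infinite, it contains all
finite dimensional spaces uniformly. Our lower bounds were proved in finite dimensional
spaces, and Parts~1 and~3 above remain valid for $q=1$ and $p=1$ respectively. So (i)
follows from Proposition~\ref{prop:basic}(iii).

In (ii) the cotype of $\B$ follows from the type of $\B^*$. Suppose the supremum $p$ of
the types of $\B$ is less than $2$. It is the same for every subspace of finite
codimension. By Proposition~\ref{prop:glue}(i) each such subspace contains
$18$-isomorphic copies of all the $Z_{n,K}$. Proposition~\ref{prop:glue}(ii) then gives
a closed subspace satisfying~\eqref{eq:quasi}, a contradiction.
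\end{proof}

\begin{remark}\label{rem:upper}
The subexponential upper bounds for $\ell^p$ in the introduction follow from known
tools. By Lewis's change of density~\cite{Lew} we may regard the span of the inputs as
a subspace of $L^q$ of a probability measure on which $\norm u_\infty\le M\norm u_q$,
where $M=m^{\max(1/2,1/q)}$. Write $|t|^{q-1}\operatorname{sgn}t=t^kh(t)$ with
$k=\lceil q-2\rceil$, so that $h$ is H\"older continuous on $\R$. By Jackson's theorem
some polynomial $P$ of degree $O_{\varepsilon,q}(M)$ is within $\varepsilon$ of $h$ on
$[-M,M]$. If $\norm u_q=1$, then $u^kP(u)$ is within $\varepsilon$ in $L^p$ of the unit
vector norming $u$. So for small $\varepsilon$ the polynomials of degree $O(M)$ in the
inputs form a $K$-representer space, of dimension $\exp(O(M\log m))$.
\end{remark}

\section{Uniform convexity and smoothness give no reduction}\label{sec:exp}
In view of Remark~\ref{rem:upper} one might hope for a subexponential bound in all the
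spaces considered in~\cite{S1}. In fact the net bound of
Proposition~\ref{prop:basic}(ii) has the right order in that class. The example is
built by interpolation with a Hilbert space, a method of producing uniformly convex
spaces studied by Pisier~\cite{P79}.

\begin{theorem}\label{thm:exp}
There is a separable, uniformly convex and uniformly smooth Banach space $\B$ such that
\[
  N_\B(m,K)\ge\frac1{6K^2}\Big\lfloor\exp\Big(\frac m{256K^4}\Big)\Big\rfloor
  \qquad\forall m,K\in\N .
\]
\end{theorem}

\begin{proof}
\Part{1}{A finite dimensional space}
Put $\rho=1/(8K^2)$ and $n=\lfloor e^{\rho^2m/4}\rfloor$. By Hoeffding's inequality for
random sign vectors, there are unit vectors $v_1,\dots,v_n\in\R^m$ with
$|\ip{v_i}{v_j}|\le\rho$ for $i\ne j$. Let $\Gamma$ be the matrix with these columns.
On $\mathbb C^n$ consider the $\ell^1$ norm and the Hilbert norm
$(|c|^2+|\Gamma c|^2)^{1/2}$. Let $\norm\cdot$ be their complex interpolation norm with
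parameter $1/2$, see~\cite{BL}, and let $Z$ be $\R^n$ with this norm. Then
$|c|\le\norm c$ and $\norm{e_i}\le2^{1/4}$.

The functional $c\mapsto v_i^T\Gamma c-c_i$ has norm at most $\rho$ for the first norm
and at most $\sqrt2$ for the second. So its norm on $Z$ is at most $2^{1/4}\sqrt\rho$.

Take the rows of $\Gamma$ as inputs and let $V$ be a $K$-representer space. For every
$i$ there is $c\in V$ with $\Gamma c=v_i$ and $\norm c\le2^{1/4}K$. Then
$|1-c_i|\le\sqrt{2\rho}\,K=1/2$. Proposition~\ref{prop:count} gives
$\dim V\ge n/(6K^2)$.

\Part{2}{The sum}
Let $\B$ be the $\ell^2$-sum of these spaces over all $m,K\in\N$. The lower bound
follows from Proposition~\ref{prop:basic}(iii).

The map $(f,g)\mapsto(f+g,f-g)$ has norm at most $1$ from $X\oplus_1X$ to
$X\oplus_\infty X$ for any space $X$, and norm $\sqrt2$ on $H\oplus_2H$ for a Hilbert
space $H$. By interpolation each summand satisfies
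\[
  (\norm{f+g}^4+\norm{f-g}^4)^{1/4}\le2^{1/4}(\norm f^{4/3}+\norm g^{4/3})^{3/4}.
\]
Since $4/3\le2\le4$, Minkowski's inequality carries this over to $\B$. For unit vectors
it reads $\norm{f+g}^4+\norm{f-g}^4\le16$, so $\B$ is uniformly convex. For $\norm f=1$
it gives $\norm{f+g}+\norm{f-g}\le2(1+\norm g^{4/3})^{3/4}$, so $\B$ is uniformly
smooth.
\end{proof}

The examples in Theorems~\ref{thm:lp} and~\ref{thm:exp} can be chosen to use only
countably many inputs. After adding a sequence of functionals which separates points,
we may view the elements of the space as functions on this set. The lower bounds
therefore also hold for point evaluations in a reproducing kernel Banach space.

Three questions are not settled here. We do not know whether $N_{\ell^p}(m,K)$ is
polynomially bounded when $p<2$ and $q$ is not an even integer. For $p>2$ there is a
wide gap between \eqref{eq:quasi} and Remark~\ref{rem:upper}. Finally we do not know
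whether a representer theorem of linear size in $\B$ alone, without its subspaces,
forces $\B$ to be weak Hilbert. By Lemma~\ref{lem:hard}(i) and
Corollary~\ref{cor:general}(i) it does force $\B^*$ to have weak cotype $2$ and type
$2-\varepsilon$ for every $\varepsilon\in(0,1)$.

\appendix
\section{Appendix}

\begin{proof}[Proof of Proposition~\ref{prop:basic}]
Let $U$ be the span of the inputs and $\pi\colon\B\to U^*$ the evaluation map. Its
adjoint is the isometric inclusion of $U$, so $\pi$ maps the open unit ball onto the
open unit ball. Thus the feasible labels correspond to the elements of $U^*$, and the
infimum of the norms of the interpolants is the norm in $U^*$. So $V$ is a
$K$-representer space exactly when the compact convex set
$\{\pi f: f\in V,\norm f\le K\}$ contains the unit ball of $U^*$. Comparing support
functions gives (i).

For (ii) let $\delta=(K-1)/2K$ and take a $\delta$-net of the unit sphere of $U$ with
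at most $(1+2/\delta)^m$ points. For each point $u$ of the net choose a unit vector $f$
with $u(f)\ge1-\delta$. These vectors span a space satisfying the condition in (i),
because $1-2\delta=1/K$.

For (iii) let $T\colon Z^*\to\B^*$ satisfy $\norm u\le\norm{Tu}\le\lambda\norm u$. If
$V$ is a $K$-representer space for the inputs $TL_i$, then (i) shows that
$T^*V\subset Z$ is a $\lambda K$-representer space for the $L_i$. If $Z$ is the range
of a projection, take its adjoint as $T$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:glue}]
Given a finite dimensional $U\subset\B$, choose finitely many unit functionals
$\varphi_j$ with $\norm f\le2\max_j|\varphi_j(f)|$ on $U$, and let $Y$ be their common
kernel. For $f\in U$ and $g\in Y$ we then have $\norm f\le2\norm{f+g}$ and
$\norm g\le3\norm{f+g}$.

By Dvoretzky's theorem there is $T\colon\ell^2_n\to Y$ with $|c|\le\norm{Tc}\le2|c|$.
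Then $\norm{f+Tc}$ is within a factor $3$ of $\max\{\norm f,|c|\}$, which proves (i).

For (ii) choose $Z_j\in\mathcal C_j$ inductively. Let $Y_j$ be associated as above with
$U=Z_1+\dots+Z_j$, and take $Z_{j+1}$ inside $Y_1\cap\dots\cap Y_j$. On the closed span
$X$ of all the $Z_j$, the natural projections onto $Z_1+\dots+Z_j$ have norm at most
$2$. Their consecutive differences are the required projections.
\end{proof}

\end{document}
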